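\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of Asymptotic Normality\\ in Design-Based Multi-Way Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main theorem of \citet{yap2023}: the difference-in-means estimator is asymptotically normal when sampling and assignment are clustered on two dimensions. The existing proof rests on Stein's method. I replace it with an exact identity: the expected product of $1+zS_g$ over the cluster totals $S_g$ on one dimension does not change when the clusters on the other dimension are made independent. Two-way clustering thereby reduces to one-way clustering, and the remaining estimates are a variance count and the expansion of $\log(1+x)$. The independence assumption must be read jointly, because the theorem is false under pairwise independence.
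\end{abstract}

\section{Introduction}

Standard errors are routinely clustered on two dimensions with the formula of \citet{cgm}, henceforth CGM. \citet{yap2023} gave this practice a design-based foundation, as \citet{abadie} had done for one dimension. The main result of \citet{yap2023}, its Theorem 1, is that the least squares estimator of the average treatment effect is asymptotically normal. The obstacle is that two-way clustered data need not split into independent blocks, since two clusters on one dimension can be linked through a cluster on the other. The original proof linearizes the estimator and leaves this obstacle to the central limit theorem (CLT) of \citet{yap2024}. So does the extension to M-estimators by \citet{xuyap}.

That CLT is proved through six lemmas that adapt Stein's method as presented by \citet{ross}. One deletes the neighborhood of each unit from the sum, expands a test function to measure the change, controls the resulting third- and fourth-order sums, and concludes with bounds on the solution of Stein's equation. \citet{bkr} use a second deletion in place of the fourth-order sum; see \citet{janisch} for a recent development. The shortest variant I know, due to \citet{tikhomirov}, keeps the expansion around each neighborhood and then solves a differential equation for the characteristic function \citep[see also][]{bolthausen,er}. \citet{janson} instead bounds cumulants of all orders. These methods treat the clusters as an arbitrary dependency graph. The martingale proof of \citet{chiang} does exploit the two dimensions, but it needs a representation by independent latent variables, which is not assumed here.

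This paper uses the fact that the dependence comes from just two partitions, $G$ and $H$. Let $S_g$ be the total of the normalized scores in cluster $g$ of $G$, and let $z$ be imaginary. When $\prod_g(1+zS_g)$ is multiplied out, no term contains two units from the same $G$ cluster. Its expectation is therefore exactly what it would be under one-way clustering on $H$. Since the product is close to a constant multiple of $\exp(z\sum_gS_g)$, the CLT follows, with the three terms of the CGM formula appearing as three Gaussian factors. The proof deletes no neighborhoods, solves no differential equation, and cites no CLT.

Replacing an exponential by such a product is a device of \citet{sz} and \citet{mcleish}, who use it when the expected product tends to one. Under two-way clustering it need not tend to one. The contribution here is the identity that evaluates it, which I have not seen elsewhere. Unlike Stein's method, the argument is not designed to give rates or to handle unbounded outcomes, and the theorem asks for neither.

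One hypothesis needs interpretation. \citet{yap2023} writes the independence condition for two units at a time, and Appendix \ref{sec:counter} shows that the theorem is false if this is taken literally. I adopt the usual joint reading, which every design in that paper satisfies. Section \ref{sec:weak} shows that the method also covers the weaker joint condition of \citet{yap2024}, so no generality is lost relative to the existing proof.

\section{Setting}

Consider finite populations indexed by $k$. All limits are as $k\to\infty$, and I suppress this index. Unit $i\in\{1,\dots,n\}$ belongs to cluster $g(i)$ of the partition $G$ and to cluster $h(i)$ of the partition $H$. The nonempty intersections of these clusters form a third partition $M$. Cluster $c$ of partition $C$ consists of the units $\cN^C_c$ and has size $N^C_c$. The neighborhood of $i$ is $\cN_i:=\cN^G_{g(i)}\cup\cN^H_{h(i)}$.

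Call two sets of units \emph{separated} if no unit of one shares a cluster with a unit of the other. Call an array $(X_i)$ \emph{two-way clustered} if $(X_i)_{i\in A}$ and $(X_i)_{i\in B}$ are independent whenever $A$ and $B$ are separated.

The potential outcomes $y_i(0),y_i(1)$ are fixed numbers with population means $\bar y(0),\bar y(1)$. The estimand is $\tau:=\bar y(1)-\bar y(0)$, and the potential residuals are $u_i(w):=y_i(w)-\bar y(w)$. Randomness comes only from the sampling indicators $R_i$ and the treatment indicators $W_i$. Write $I_{i1}:=R_iW_i$ and $I_{i0}:=R_i(1-W_i)$, so that $y_i(w)$ is observed when $I_{iw}=1$.

\begin{assumption}\label{as:indep}
The array $(R_i,W_i)$ is two-way clustered. The vectors $(R_i)_{i\le n}$ and $(W_i)_{i\le n}$ are independent. For $w\in\{0,1\}$, the probability $b_w:=E[I_{iw}]$ is the same for all $i$.
\end{assumption}

The first condition holds whenever $(R_i,W_i)$ is a function of draws attached to $g(i)$, $h(i)$ and $i$, with all draws independent. This includes multi-way sampling, multi-way assignment, and sampling and assignment on different dimensions.

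\section{Least Squares Estimator and Its Distribution}

With $N_w:=\sum_iI_{iw}$ and $N:=N_1+N_0$, least squares gives the difference in means
\[
\hat\tau=\frac1{N_1}\sum_iI_{i1}y_i(1)-\frac1{N_0}\sum_iI_{i0}y_i(0).
\]
Statistics may be defined arbitrarily on the event $N_1N_0=0$, whose probability will tend to zero. This section states the theorem, then the three lemmas that prove it, and then an extension. All proofs are in Appendix \ref{sec:proofs}.

\subsection{Large Sample Properties}\label{sec:main}

Define the scores and the variance of their sum by
\[
\xi_{iw}:=\Big(\frac{I_{iw}}{b_w}-1\Big)u_i(w),\qquad
\xi_i:=\xi_{i1}-\xi_{i0},\qquad
\sigma^2:=\Var\Big(\sum_i\xi_i\Big).
\]
The regularity conditions are those of \citet{yap2023}.

\begin{assumption}\label{as:reg}
There is a constant $K_0<\infty$ such that, for $C\in\{G,H\}$ and for $\lambda$ equal to each of $\Var(N_1)$, $\Var(N_0)$ and $\sigma^2$:
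\begin{enumerate}
\item $|y_i(w)|\le K_0$ for all $i$ and $w$;
\item $\max_c(N^C_c)^2/\lambda\to0$;
\item $\sum_c(N^C_c)^2/\lambda\le K_0$.
\end{enumerate}
\end{assumption}

Let $D$ be the largest cluster size, and let $L:=\sum_g(N^G_g)^2+\sum_h(N^H_h)^2$, which bounds the number of ordered pairs of units that share a cluster. For each of the three values of $\lambda$, the last two conditions give
\begin{equation}\label{eq:size}
D^2/\lambda\to0,\qquad L\le2K_0\lambda.
\end{equation}

\begin{theorem}[\citealp{yap2023}]\label{thm:main}
Under Assumptions \ref{as:indep} and \ref{as:reg},
\[
\frac{\sqrt N(\hat\tau-\tau)}{\sqrt v}\xrightarrow{d}N(0,1),
\qquad v:=\frac N{n^2}\sum_i\sum_{j\in\cN_i}E[\xi_i\xi_j],
\]
and
\begin{equation}\label{eq:cov}
E[\xi_i\xi_j]=\sum_{w,w'\in\{0,1\}}(-1)^{w+w'}
\left(\frac{E[R_iR_j]\Pr(W_i=w,\,W_j=w')}{b_wb_{w'}}-1\right)u_i(w)u_j(w').
\end{equation}
\end{theorem}

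\subsection{Reduction to One-Way Clustering}\label{sec:reduction}

The first lemma is the usual linearization, as in \citet{yap2023}. It adds the observation that Assumption \ref{as:reg} keeps $b_0$ and $b_1$ away from zero, so that the scores are bounded.

\begin{lemma}\label{lem:linear}
Suppose that Assumption \ref{as:reg} holds, that $E[I_{iw}]=b_w$ for all $i$, and that $(R_i,W_i)$ is independent of $(R_j,W_j)$ for each $j\notin\cN_i$. Then the $\xi_i$ are bounded uniformly in $i$ and $k$, and
\[
\frac{\sqrt N(\hat\tau-\tau)}{\sqrt v}=\frac1\sigma\sum_i\xi_i+o_P(1).
\]
\end{lemma}

Fix a real number $t$ and put $z:=t\sqrt{-1}$. For an array $X=(X_i)$ with cluster totals $S^C_c:=\sum_{i\in\cN^C_c}X_i$, define
\[
\varphi(X):=E\big[e^{z\sum_iX_i}\big],\qquad
\Pi_C(X):=\prod_c(1+zS^C_c),\qquad
s_C(X):=\sum_cE\big[(S^C_c)^2\big].
\]
Let $X^*$ be the \emph{one-way version} of $X$: its $H$ clusters are mutually independent, and each of them has the same joint distribution as in $X$. The next lemma is the key step.

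\begin{lemma}\label{lem:decouple}
If $X$ is bounded and two-way clustered, then $E[\Pi_G(X)]=E[\Pi_G(X^*)]$.
\end{lemma}

The last lemma converts products into characteristic functions, following \citet{sz} and \citet{mcleish}. The variance count in its proof is a simple version of Lemma 7 of \citet{yap2024}.

\begin{lemma}\label{lem:product}
Suppose that Assumption \ref{as:reg} holds and that $X$ is real and two-way clustered, with $|X_i|\le K/\sigma$ for a constant $K$. Then, for $C\in\{G,H\}$,
\[
E[\Pi_C(X)]=e^{t^2s_C(X)/2}\varphi(X)+o(1).
\]
\end{lemma}

Theorem \ref{thm:main} follows by applying Lemma \ref{lem:product} to the two products in Lemma \ref{lem:decouple} and to $\Pi_H(X^*)$, whose factors are independent.

\subsection{Weaker Independence Conditions}\label{sec:weak}

This subsection is not needed for Theorem \ref{thm:main}. Assumption 1 of \citet{yap2024} asks for less than independence of all separated sets. It requires that each unit be independent of the collection of units outside its neighborhood, together with the zero-covariance condition in part 2 below. The first of these requirements implies part 1 below, by removing one unit at a time.

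\begin{assumption}\label{as:weak}
\leavevmode
\begin{enumerate}
\item If no two units of a set $A$ share a cluster, then the $(R_i,W_i)$, $i\in A$, are mutually independent.
\item If $j\in\cN_i$, $l'\in\cN_l$, and $\{i,j\}$ is separated from $\{l,l'\}$, then $\Cov(\xi_i\xi_j,\xi_l\xi_{l'})=0$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:weak}
Theorem \ref{thm:main} remains true when the first sentence of Assumption \ref{as:indep} is replaced by Assumption \ref{as:weak}.
\end{theorem}

The proof uses the same product. Instead of making the $H$ clusters independent, it gives them random weights that cancel every term containing two units from one $H$ cluster.

\appendix

\section{Pairwise Independence Counterexample}\label{sec:counter}

This section shows that Theorem \ref{thm:main} fails if independence is required only of two units at a time. It uses the product array of \citet{menzel}, with different clusters.

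Index the $n=4k^2$ units by $(p,q)\in\{1,\dots,2k\}^2$, and let every unit be its own cluster on both dimensions. With independent fair signs $\epsilon_p,\epsilon'_q$, set
\[
R_{pq}=1,\qquad W_{pq}=(1+\epsilon_p\epsilon'_q)/2,\qquad y_{pq}(0)=y_{pq}(1)=(-1)^p.
\]
The $W_{pq}$ are binary and uncorrelated, hence pairwise independent. Also $b_0=b_1=1/2$, and the score of unit $(p,q)$ is $2(-1)^p\epsilon_p\epsilon'_q$. The three values of $\lambda$ are $n/4$, $n/4$ and $4n$, so Assumption \ref{as:reg} holds with $K_0=4$. By Lemma \ref{lem:linear}, the standardized estimator equals
\[
\Big(\frac1{\sqrt{2k}}\sum_p(-1)^p\epsilon_p\Big)\Big(\frac1{\sqrt{2k}}\sum_q\epsilon'_q\Big)+o_P(1).
\]
Its limit is the product of two independent standard normal variables. This has fourth moment $9$, so it is not $N(0,1)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof for Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
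Let $X_i:=\xi_i/\sigma$ and $s_C:=s_C(X)$. The array $X$ is two-way clustered with mean zero, and $|X_i|\le K/\sigma$ for a constant $K$ by Lemma \ref{lem:linear}. The same is true of $X^*$, because separated sets meet different $H$ clusters. By \eqref{eq:size}, $0\le s_C\le K^2L/\sigma^2=O(1)$ for $C\in\{G,H,M\}$. By inclusion and exclusion,
\begin{equation}\label{eq:cgm}
s_G+s_H-s_M=\sum_i\sum_{j\in\cN_i}E[X_iX_j]=1.
\end{equation}
The moment $E[X^*_iX^*_j]$ equals $E[X_iX_j]$ if $h(i)=h(j)$ and is zero otherwise. Hence $s_G(X^*)=s_M$ and $s_H(X^*)=s_H$. Writing $\approx$ for equality up to $o(1)$, Lemmas \ref{lem:decouple} and \ref{lem:product} give
\begin{align*}
e^{t^2s_G/2}\varphi(X)&\approx E[\Pi_G(X)]=E[\Pi_G(X^*)]\approx e^{t^2s_M/2}\varphi(X^*),\\
e^{t^2s_H/2}\varphi(X^*)&\approx E[\Pi_H(X^*)]=1,
\end{align*}
where the last equality holds because the factors of $\Pi_H(X^*)$ are independent with mean one. Therefore
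\[
\varphi(X)\approx e^{-t^2(s_G+s_H-s_M)/2}=e^{-t^2/2}.
\]
Since $t$ was arbitrary, $\sum_i\xi_i/\sigma\xrightarrow{d}N(0,1)$ by L\'evy's continuity theorem. Lemma \ref{lem:linear} transfers this limit to the estimator.

For \eqref{eq:cov}, expand $\xi_i\xi_j=(\xi_{i1}-\xi_{i0})(\xi_{j1}-\xi_{j0})$ and use
\[
E[\xi_{iw}\xi_{jw'}]=\Big(\frac{E[I_{iw}I_{jw'}]}{b_wb_{w'}}-1\Big)u_i(w)u_j(w').
\]
Independence of sampling and assignment gives $E[I_{iw}I_{jw'}]=E[R_iR_j]\Pr(W_i=w,W_j=w')$.
\end{proof}

\subsection{Proofs for Section \ref{sec:reduction}}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
In the variance of a sum over units, only the pairs with $j\in\cN_i$ contribute, and there are at most $L$ of them. Thus $v=N\sigma^2/n^2$ and $\Var(N_w)\le b_wL$. Since $L\le2K_0\Var(N_w)$ by \eqref{eq:size}, it follows that $b_w\ge1/(2K_0)$. As $|u_i(w)|\le2K_0$, the $\xi_{iw}$ are uniformly bounded. Hence $\Xi_w:=\sum_i\xi_{iw}$ has mean zero and variance $O(L)=O(\sigma^2)$, so $\Xi_w/\sigma=O_P(1)$.

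Next, $D/n\to0$ by \eqref{eq:size}, because $\Var(N_1)\le n^2$. So $\Var(N_w/n)\le L/n^2\le2D/n\to0$, and Chebyshev's inequality gives $N_w/(nb_w)\xrightarrow{p}1$. Finally, $\sum_iu_i(w)=0$ implies $\sum_iI_{iw}u_i(w)=b_w\Xi_w$. Therefore, when $N_1N_0>0$,
\[
\frac{\sqrt N(\hat\tau-\tau)}{\sqrt v}=\frac{n(\hat\tau-\tau)}\sigma
=\frac{nb_1}{N_1}\frac{\Xi_1}\sigma-\frac{nb_0}{N_0}\frac{\Xi_0}\sigma
=\frac{\Xi_1-\Xi_0}\sigma+o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decouple}]
Multiplying out gives $\Pi_G(X)=\sum_Az^{|A|}\prod_{i\in A}X_i$, where $A$ ranges over the sets with at most one unit in each $G$ cluster. For such a set, each piece $A_h:=A\cap\cN^H_h$ is separated from the rest of $A$. Hence
\[
E\Big[\prod_{i\in A}X_i\Big]=\prod_hE\Big[\prod_{i\in A_h}X_i\Big]=E\Big[\prod_{i\in A}X^*_i\Big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:product}]
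Put $S:=\sum_iX_i$ and $T:=\sum_c(S^C_c)^2$, so that $E[T]=s_C(X)$. By \eqref{eq:size}, every realization satisfies
\[
\max_c|S^C_c|\le KD/\sigma\to0,\qquad \sum_c|S^C_c|^2\le K^2L/\sigma^2\le2K_0K^2.
\]
So $T$ is bounded and $\sum_c|S^C_c|^3\to0$ uniformly over realizations. Since $1+x=\exp(x-x^2/2+O(|x|^3))$ for complex $|x|\le1/2$, we obtain $\Pi_C(X)=\exp(zS+t^2T/2+o(1))$, again uniformly.

Now $T$ is a sum of at most $L$ terms $X_iX_j$, with $i$ and $j$ in the same $C$ cluster. Such a term is uncorrelated with another term $X_lX_{l'}$ unless $l$ or $l'$ lies in $\cN_i\cup\cN_j$. That set has at most $3D$ units, which leaves at most $6D^2$ choices of $(l,l')$. Hence
\[
E|T-E[T]|^2\le6LD^2K^4/\sigma^4\to0.
\]
The exponential is Lipschitz on bounded sets, so
\begin{equation}\label{eq:path}
\Pi_C(X)=e^{zS}\big(e^{t^2s_C(X)/2}+r\big),\qquad E|r|^2\to0.
\end{equation}
Take expectations and use $|e^{zS}|=1$.
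\end{proof}

\subsection{Proof for Section \ref{sec:weak}}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Keep $X_i=\xi_i/\sigma$ and $s_C=s_C(X)$. Lemma \ref{lem:linear}, the bounds on $s_C$, and equations \eqref{eq:cov} and \eqref{eq:cgm} used no more than pairwise independence across units. So it suffices to show that $\varphi(X)\to e^{-t^2/2}$. The proof of \eqref{eq:path} holds verbatim for complex arrays, and it uses two-way clustering only through the zero covariances in part 2 of Assumption \ref{as:weak}. In particular, the conclusion of Lemma \ref{lem:product} holds for $X$.

Draw angles $\theta_h$ with density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$, independently of each other and of $X$. The weights $\omega_h:=2e^{\theta_h\sqrt{-1}}$ satisfy $E[\omega_h]=1$ and $E[\omega_h^p]=0$ for all integers $p\ge2$. Hence $E[e^{x\omega_h}]=1+x$ for every complex $x$. Set $\tilde X_i:=\omega_{h(i)}X_i$, whose total is $\tilde S=\sum_h\omega_hS^H_h$. Averaging over the weights gives
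\[
s_G(\tilde X)=s_G-s_M,\qquad \varphi(\tilde X)=E[\Pi_H(X)].
\]
Moreover, $E[\Pi_G(\tilde X)]=1$. To see this, expand the product as in Lemma \ref{lem:decouple}. A nonempty set $A$ contributes
\[
z^{|A|}\,E\Big[\prod_{i\in A}X_i\Big]\prod_hE\big[\omega_h^{|A_h|}\big].
\]
If some $|A_h|\ge2$, the last product is zero. Otherwise no two units of $A$ share a cluster, and the first expectation is zero by part 1 of Assumption \ref{as:weak}.

Separated pairs of units involve different weights, so $\tilde X$ inherits the zero covariances of $X$. As $|\tilde X_i|\le2K/\sigma$, equation \eqref{eq:path} holds for $\tilde X$. Since $\sin\theta_h$ is symmetric and bounded by one,
\[
E\big[|e^{z\tilde S}|^2\mid X\big]=\prod_hE\big[e^{-4tS^H_h\sin\theta_h}\mid X\big]
\le\prod_h\cosh(4tS^H_h)\le e^{8t^2\sum_h(S^H_h)^2}=O(1).
\]
By Cauchy--Schwarz, the remainder $e^{z\tilde S}r$ in \eqref{eq:path} therefore has expectation $o(1)$. Combining these facts with Lemma \ref{lem:product} for $X$ and with \eqref{eq:cgm},
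\[
1=E[\Pi_G(\tilde X)]\approx e^{t^2(s_G-s_M)/2}\varphi(\tilde X)
=e^{t^2(s_G-s_M)/2}E[\Pi_H(X)]\approx e^{t^2/2}\varphi(X).\qedhere
\]
\end{proof}

\end{document}
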